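\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem*{rem*}{Remark}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Taylor formulas of Clarke-Ledyaev type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the primal Clarke-Ledyaev inequality extends to a multidirectional Taylor formula with Lagrange remainder. At order two it does, for every closed, convex and bounded set in a Banach space. At order three the formula holds for polytopes and for most convex bodies in the sense of Baire category, but for no body with $C^2$ boundary in dimension two or more. In the plane we find a necessary and sufficient condition on the curvature. From order four on, the only sets for which it holds at every base point are the singletons.
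\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of this note is to find out whether the Clarke-Ledyaev multidirectional mean value inequality is the first member of a family of Taylor formulas, and if so, where this family ends.

The inequality of F. Clarke and Yu. Ledyaev \cite{CL} compares the value of a function at a point with its infimum over a convex set by means of a single subgradient. M. Hamamdjiev, M. Ivanov and N. Zlateva \cite{HIZ} deduced it from theorems of Rolle and Lagrange type for a primal multidirectional derivative. That derivative is a Dini derivative of a function of one real variable, so it has natural analogues of all orders. This makes it possible to ask for the next theorem in the classical sequence, the one of Taylor.

Throughout, $X$ is a real Banach space, $B(x;r)$ is the closed ball with centre $x$ and radius $r>0$, the set $A\subset X$ is non-empty, closed, convex and bounded, and $a\in X$. We write
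$$
K:=A-a,\qquad [a,A]:=\{a+tv:\ t\in[0,1],\ v\in K\},\qquad A_\eps:=A+B(0;\eps),
$$
and $\inf f(A):=\inf_{x\in A}f(x)$. Smoothness is meant in the Fr\'echet sense, and $f^{(k)}(x)[v]^k$ stands for $f^{(k)}(x)[v,\dots,v]$. A \emph{convex body} in $\R^d$ is a compact convex set with interior points.

The derivative studied in \cite{HIZ} is
$$
f^-(x;K):=\liminf_{t\downarrow0}\frac{\inf f(x+tK)-f(x)}{t}.
$$
We continue this definition in the manner of Peano. For $f:X\to\R$ set $f^{[0]}(x;K):=f(x)$ and, as long as the preceding derivatives are finite,
$$
f^{[n]}(x;K):=\liminf_{t\downarrow0}\frac{n!}{t^n}\left(\inf f(x+tK)-\sum_{k=0}^{n-1}\frac{t^k}{k!}f^{[k]}(x;K)\right).
$$
Thus $f^{[1]}=f^-$. Our question is whether there exists $\bar x\in[a,A]$ such that
\begin{equation}
\inf f(A)\le\sum_{k=0}^{n-1}\frac{f^{[k]}(a;K)}{k!}+\frac{f^{[n]}(\bar x;K)}{n!}.
\tag{$T_n$}
\end{equation}
If $A$ is a singleton and $f\in C^n(X)$, this follows from Taylor's theorem. For $n=1$ and lower semicontinuous $f$ it follows from \cite[Theorem 1.1]{HIZ}. The next case also needs no restriction on the set.

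\begin{thm}
\label{thm:two}
Let $A\subset X$ be non-empty, closed, convex and bounded, let $a\in X$ and $K=A-a$. Let $f:X\to\R$ be continuous, and let $f^-(\cdot\,;K)$ be finite and lower semicontinuous on $[a,A]$. Then there is $\bar x\in[a,A]$ such that
$$
\inf f(A)\le f(a)+f^-(a;K)+\tfrac12f^{[2]}(\bar x;K).
$$
\end{thm}

The assumptions hold for each $f\in C^1(X)$, because then $f^-(x;K)=\inf f'(x)(K)$ is continuous in $x$. For $f\in C^2(X)$ one obtains a point $\bar x\in[a,A]$ such that
\begin{equation}
\label{eq:dual}
\inf f(A)\le f(a)+\inf f'(a)(K)+\tfrac12\liminf_{j\to\infty}f''(\bar x)[v_j]^2
\end{equation}
for \emph{every} minimizing sequence $(v_j)$ of $f'(\bar x)$ on $K$. So the remainder involves the second derivative only along the directions of steepest descent, and among these one may take the most favourable.

Several earlier results are close to Theorem~\ref{thm:two}. For a single direction, a second order Taylor inequality with Dini derivatives is given by V. I. Ivanov \cite{Iv}. M. Bachir \cite{Ba} added second order information to the Clarke-Ledyaev inequality, with a view to second order Hamilton-Jacobi equations. The closest results come from a different area. If $K$ is the Euclidean unit ball, then for smooth $f$, away from critical points, $f^{[2]}$ is the normalized infinity Laplacian, and $(T_2)$ with a supremum in the remainder is a form of the comparison with cones \cite{CEG} and with quadratic cones \cite{PSSW}. Related convexity criteria for Hamilton-Jacobi flows in $\R^d$ are proved in \cite{ACJS}, where semicontinuity of the first time derivative is also used. In Theorem~\ref{thm:two} the space is arbitrary, $K$ need not contain the origin or have interior points, and the remainder is a pointwise lower derivative. We are not aware of any earlier work on the multidirectional case for $n\ge3$, which is our main concern.

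\begin{df}
\label{def:taylor}
The set $A$ is a \emph{Taylor set of order $n$} if for each $a\in X$ and each $f\in C^n(X)$ whose derivatives $f^{[k]}(\cdot\,;A-a)$, $k<n$, are finite everywhere, there is $\bar x\in[a,A]$ satisfying $(T_n)$.
\end{df}

For $n\le3$ the finiteness is automatic. By Theorem~\ref{thm:two} each $A$ is a Taylor set of order two. At order three the shape of $A$ begins to matter. For $A\subset\R^2$ let
$$
H_A(\theta):=\max_{v\in A}\,(v_1\cos\theta+v_2\sin\theta),\qquad \rho_A:=H_A+H_A''.
$$
The function $\rho_A\ge0$ is the \emph{radius of curvature} of $A$. It is defined for almost all $\theta$ and does not change under translations of $A$.

\begin{thm}
\label{thm:three}
{\rm(a)} The convex hull of finitely many points of a Banach space is a Taylor set of order three.

{\rm(b)} In the space of convex bodies in $\R^d$ with the Hausdorff metric, the Taylor sets of order three form a residual set.

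{\rm(c)} A non-empty compact convex set $A\subset\R^2$ is a Taylor set of order three if and only if
\begin{equation}
\label{eq:rho}
\essinf_{J}\rho_A=0\quad\text{for each non-empty open interval }J\subset\R.
\end{equation}

{\rm(d)} No convex body with $C^2$ boundary in $\R^d$, $d\ge2$, is a Taylor set of order three. Neither is any enlargement $A_\eps$, $\eps>0$, in a Hilbert space of dimension at least two.

In the negative cases of {\rm(c)} and {\rm(d)} there is, for each base point $a$, a counterexample which is a polynomial of degree five.
\end{thm}

In particular, the third order formula is true for a square and false for a disc. We do not have a full description of the Taylor sets of order three in dimension three or more. For the higher orders the description is complete.

\begin{thm}
\label{thm:four}
For $n\ge4$ the Taylor sets of order $n$ are exactly the singletons. More precisely, let $A$ have at least two points, and assume that $n\ge4$ is odd or that $A$ is not symmetric about $a$. Then there is $f\in C^\infty(X)$ such that all $f^{[k]}(\cdot\,;K)$ are finite and $(T_n)$ holds for no $\bar x\in X$.
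\end{thm}

Theorem~\ref{thm:two} is proved in Section~\ref{sec:two}. Section~\ref{sec:curv} relates the third derivative to the curvature of the set. Theorems~\ref{thm:three} and~\ref{thm:four} are proved in Sections~\ref{sec:three} and~\ref{sec:four}. The category argument needed for Theorem~\ref{thm:three}(b) is left to the Appendix.

\section{Second order result}
\label{sec:two}

We need the Bishop-Phelps Lemma \cite{BP} in the following form, see also \cite[Lemma 2.1]{HIZ}.

\begin{lem}[Bishop-Phelps]
\label{lem:bp}
Let $D$ be a non-empty, closed, convex and bounded subset of a Banach space $Y$ with $0\notin D$, and let $C:=\{tv:\ t\ge0,\ v\in D\}$. Then each non-empty, closed and bounded $S\subset Y$ contains a point $z$ such that $S\cap(z+C)=\{z\}$.
\end{lem}

The next statement is what the proof of the Rolle type theorem in \cite[Proposition 2.2]{HIZ} gives before passing to the derivative. The additional variable is an idea from \cite{ACL}.

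\begin{prop}
\label{prop:rolle}
Let $G:[a,A]\times[0,1]\to\R$ be lower semicontinuous, and let $G(a,0)\le G(x,1)$ for all $x\in A$. Then there are $\bar\tau\in[0,1)$ and $\bar x\in a+\bar\tau K$ such that for all $v\in K$ and $t\in[0,1-\bar\tau]$ we have $\bar x+tv\in[a,A]$ and
\begin{equation}
\label{eq:rolle}
G(\bar x+tv,\bar\tau+t)\ge G(\bar x,\bar\tau).
\end{equation}
\end{prop}

\begin{proof}
The set $I:=\{(x,\tau):\ \tau\in[0,1],\ x\in a+\tau K\}$ is closed and bounded, because $K$ is. By convexity $\tau K+tK=(\tau+t)K$, so $(x+tv,\tau+t)\in I$ whenever $(x,\tau)\in I$, $v\in K$ and $0\le t\le1-\tau$.

If $(a,0)$ minimizes $G$ on $I$, take $(\bar x,\bar\tau)=(a,0)$. Otherwise fix $b\in I$ with $G(b)<G(a,0)$ and apply Lemma~\ref{lem:bp} to $D=K\times\{1\}$ and $S=\{z\in I:\ G(z)\le G(b)\}$. Call the resulting point $(\bar x,\bar\tau)$. Since $S$ does not meet $A\times\{1\}$, we have $\bar\tau<1$. For $0<t\le1-\bar\tau$ the point $(\bar x+tv,\bar\tau+t)$ is in $I\setminus S$, so the value of $G$ there exceeds $G(b)\ge G(\bar x,\bar\tau)$.
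\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:two}}}]
We may assume that $\inf f(A)>-\infty$. Let $h:=f^-(\cdot\,;K)$, $\mu:=2(\inf f(A)-f(a)-h(a))$ and
$$
G(x,\tau):=f(x)+(1-\tau)h(x)+\frac\mu2(1-\tau)^2.
$$
This function is lower semicontinuous on $[a,A]\times[0,1]$, $G(a,0)=\inf f(A)$ and $G(\cdot,1)=f$. Take $(\bar x,\bar\tau)$ from Proposition~\ref{prop:rolle} and set $T:=1-\bar\tau>0$.

Fix $v\in K$ and for $t\in[0,T]$ define
\begin{align*}
\psi(t)&:=f(\bar x+tv)-f(\bar x)-th(\bar x)-\mu t^2/2,\\
k(t)&:=h(\bar x+tv)-h(\bar x)-\mu t.
\end{align*}
In this notation \eqref{eq:rolle} reads
\begin{equation}
\label{eq:psi}
\psi(t)+(T-t)k(t)\ge0,\quad\forall t\in[0,T].
\end{equation}
By the definition of $h$, for $t<T$ the lower right Dini derivative of $\psi$ at $t$ is at least $k(t)$.

Suppose that $\psi(t_1)<0$ for some $t_1\in(0,T]$. As $\psi$ is continuous and $\psi(0)=0$, there is a largest $t_0\in(0,t_1)$ with $\psi(t_0)=\psi(t_1)/2$. Then $\psi<\psi(t_0)$ on $(t_0,t_1]$, whence $k(t_0)\le0$. Since $\psi(t_0)<0$, this contradicts \eqref{eq:psi}.

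Therefore $\psi\ge0$ for every $v\in K$, that is,
$$
\inf f(\bar x+tK)\ge f(\bar x)+th(\bar x)+\mu t^2/2,\quad\forall t\in[0,T].
$$
In particular, $f^{[2]}(\bar x;K)\ge\mu$.
\end{proof}

To obtain \eqref{eq:dual}, note that for $f\in C^2(X)$
$$
\inf f(\bar x+tK)\le f(\bar x)+tf'(\bar x)v_j+\frac{t^2}2f''(\bar x)[v_j]^2+o(t^2)
$$
uniformly in $j$. Letting $j\to\infty$ and then $t\downarrow0$, we find that $f^{[2]}(\bar x;K)\le\liminf_jf''(\bar x)[v_j]^2$.

\begin{rem*}
Both assumptions on $f$ in Theorem~\ref{thm:two} are needed already for $X=\R$, $a=0$, $A=\{1\}$. The function $\max\{x-1/2,0\}$ is continuous. The function equal to $0$ for $x\le0$, and to $x-\max\{2^{-j}:\ j\ge1,\ 2^{-j}\le x\}$ for $x>0$, is lower semicontinuous together with its derivative $f^-$. For both of them $f(0)=f^-(0;K)=0$ and $f^{[2]}(\cdot\,;K)\equiv0$, while $f(1)=1/2$.

Also, \eqref{eq:dual} is false for arbitrary $v_j\in K$. Take the unit disc, $a=0$, $f(x,y)=-x-y^2/4$ and $v_j=(0,1)$. The two sides are then $-1$ and $-5/4$.
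\end{rem*}

\section{Curvature}
\label{sec:curv}

In this section $A$ is compact and $f\in C^3(X)$. We set
\begin{gather*}
h_1(x):=\min f'(x)(K),\qquad F(x):=\{v\in K:\ f'(x)v=h_1(x)\},\\
h_2(x):=\min_{v\in F(x)}f''(x)[v]^2.
\end{gather*}
The function $h_1$ is continuous and the map $F$ has closed graph. As $K$ is compact, it follows that $h_2$ is lower semicontinuous. For $t>0$ the first order optimality condition gives
\begin{equation}
\label{eq:foc}
v\text{ minimizes }f(x+t\,\cdot)\text{ on }K\quad\Longrightarrow\quad v\in F(x+tv).
\end{equation}
We begin with an expansion of a kind familiar in perturbation analysis, cf. \cite{BS}.

\begin{lem}
\label{lem:h}
$f^{[1]}(x;K)=h_1(x)$ and $f^{[2]}(x;K)=h_2(x)$ for all $x\in X$.
\end{lem}

\begin{proof}
The Taylor expansion of $f(x+tv)$ in $t$ is uniform in $v\in K$. This gives the first equality, and taking $v\in F(x)$ it gives $f^{[2]}(x;K)\le h_2(x)$. Let $v_t$ minimize $f(x+t\,\cdot)$ on $K$. Then
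$$
f(x+tv_t)\ge f(x)+th_1(x)+\frac{t^2}2f''(x)[v_t]^2+o(t^2),
$$
and by \eqref{eq:foc} all cluster points of $v_t$ as $t\downarrow0$ lie in $F(x)$. Hence $f^{[2]}(x;K)\ge h_2(x)$.
\end{proof}

One might expect $f^{[3]}(x;K)$ to be a value of $f'''(x)[v]^3$ on $F(x)$. It can be smaller, since the minimizer $v_t$ may slide along a curved part of the boundary of $K$. The following lemma bounds this effect.

\begin{lem}
\label{lem:flat}
Let $R:=\max_{v\in K}\|v\|$. Let $z\in X$, $w\in K$ and $\eps>0$ be such that
$$
f'(y)w-h_1(y)\le\eps\|y-z\|^2
$$
for all $y$ in a neighbourhood of $z$. Then $f^{[3]}(z;K)\ge f'''(z)[w]^3-6\eps R^2$.
\end{lem}

\begin{proof}
Let $t>0$ be so small that $z+tK$ lies in that neighbourhood, and let $v\in K$. By the mean value theorem there is $y\in z+tK$ with
$$
f(z+tv)-f(z+tw)=tf'(y)(v-w)\ge t\big(h_1(y)-f'(y)w\big)\ge-\eps R^2t^3.
$$
So $f(z+tw)-\eps R^2t^3\le\inf f(z+tK)\le f(z+tw)$, and it remains to expand $f(z+tw)$ up to order three.
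\end{proof}

All our positive results at order three rest on the following alternative.

\begin{prop}
\label{prop:alt}
Let $\mu:=6\big(\inf f(A)-f(a)-h_1(a)-h_2(a)/2\big)$. There is $\bar x\in[a,A]$ for which at least one of the following holds:

{\rm(i)} $f^{[3]}(\bar x;K)\ge\mu$;

{\rm(ii)} there are $y_j\in[a,A]$ and $v_j\in F(y_j)\setminus F(\bar x)$ such that $y_j\to\bar x$, $v_j\to\bar v\in F(\bar x)$, and $f'''(\bar x)[\bar v]^3>\mu$.
\end{prop}

\begin{proof}
The function
$$
G(x,\tau):=f(x)+(1-\tau)h_1(x)+\frac{(1-\tau)^2}2h_2(x)+\frac{(1-\tau)^3}6\mu
$$
satisfies the assumptions of Proposition~\ref{prop:rolle}. Let $(\bar x,\bar\tau)$ be the point found there and $T:=1-\bar\tau>0$. Write $\bar h_i:=h_i(\bar x)$.

Assume that (i) fails, and fix $\mu'$ with $f^{[3]}(\bar x;K)<\mu'<\mu$. By Lemma~\ref{lem:h} there are $t_j\in(0,T)$ with $t_j\to0$ and minimizers $v_j$ of $f(\bar x+t_j\,\cdot)$ on $K$ such that the points $y_j:=\bar x+t_jv_j\in[a,A]$ satisfy
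\begin{equation}
\label{eq:f}
f(y_j)\le f(\bar x)+t_j\bar h_1+\frac{t_j^2}2\bar h_2+\frac{t_j^3}6\mu'.
\end{equation}
By \eqref{eq:foc}, $v_j\in F(y_j)$. Passing to a subsequence we have $v_j\to\bar v\in F(\bar x)$. Set
$$
\alpha_j:=\frac{f'(\bar x)v_j-\bar h_1}{t_j^2}\ge0,\qquad
\beta_j:=\frac{f''(\bar x)[v_j]^2-\bar h_2}{t_j},\qquad
c:=f'''(\bar x)[\bar v]^3.
$$
Expanding the left hand side of \eqref{eq:f} at $\bar x$ we get
\begin{equation}
\label{eq:abc}
6\alpha_j+3\beta_j+c\le\mu'+o(1).
\end{equation}
Hence $2\alpha_j+\beta_j$ and $\beta_j$ are bounded above, and so is $\alpha_j+\beta_j$. Since $v_j\in F(y_j)$, expanding $f'$ and $f''$ we obtain
\begin{align*}
h_1(y_j)&=f'(y_j)v_j=\bar h_1+t_j\bar h_2+t_j^2\big(\alpha_j+\beta_j+c/2+o(1)\big)\\
&\le\bar h_1+t_j\bar h_2+O(t_j^2),\\
h_2(y_j)&\le f''(y_j)[v_j]^2=\bar h_2+t_j(\beta_j+c)+o(t_j).
\end{align*}
We insert these estimates and \eqref{eq:f} in \eqref{eq:rolle}. The terms $t_j\bar h_1$ and $Tt_j\bar h_2$ cancel, and what remains is
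$$
0\le G(y_j,\bar\tau+t_j)-G(\bar x,\bar\tau)\le\frac{t_j(T-t_j)^2}2(\beta_j+c-\mu)+o(t_j).
$$
Therefore $\liminf_j\beta_j\ge\mu-c$. Together with \eqref{eq:abc} and $\alpha_j\ge0$ this yields $3(\mu-c)+c\le\mu'<\mu$, so $c>\mu$.

Using \eqref{eq:abc} once more, $3\limsup_j\beta_j\le\mu'-c<0$. Thus for large $j$ we have $f''(\bar x)[v_j]^2<\bar h_2$, which means that $v_j\notin F(\bar x)$. After discarding finitely many terms we have (ii).
\end{proof}

Now let $X=\R^2$. To a basis $\ell_1,\ell_2$ of linear functionals we associate the convex function
\begin{equation}
\label{eq:phi}
\varphi(s):=\max_{v\in K}\big(\ell_1(v)+s\ell_2(v)\big),\quad s\in\R.
\end{equation}
If the maximum is attained at $v$, then
\begin{equation}
\label{eq:sub}
\ell_2(v)\in\partial\varphi(s)\quad\text{and}\quad\ell_1(v)=\varphi(s)-s\ell_2(v).
\end{equation}
We use the following standard properties of convex functions of one variable. At almost every $s$ the function $\varphi$ has a second order expansion, which defines $\varphi'(s)$ and $\varphi''(s)$. At such a point the elements of $\partial\varphi(r)$ are of the form $\varphi'(s)+\varphi''(s)(r-s)+o(r-s)$. If $\varphi''\ge c$ almost everywhere on an interval, then $\varphi(s)-cs^2/2$ is convex on it.

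If $\ell_1,\ell_2$ are the unit vectors with polar angles $\theta_0$ and $\theta_0+\pi/2$, then $\varphi(\tan\theta)=H_K(\theta_0+\theta)/\cos\theta$ for $|\theta|<\pi/2$. Hence
\begin{equation}
\label{eq:chart}
\varphi''(\tan\theta)=\rho_A(\theta_0+\theta)\cos^3\theta\quad\text{for almost all such }\theta.
\end{equation}

\begin{prop}
\label{prop:counter}
Let $A\subset\R^2$ violate \eqref{eq:rho} and let $a\in\R^2$. Then there is a polynomial $f$ of degree five such that $(T_3)$ holds for no $\bar x\in[a,A]$.
\end{prop}

\begin{proof}
We may assume that $a=0$, so that $A=K$.

\smallskip\noindent
\textsc{Step 1: coordinates.} By \eqref{eq:chart} there are a basis $\ell_1,\ell_2$ and an open interval $J$ with $\essinf_J\varphi''>0$. Then $\varphi$ is strictly convex on $J$, and after shrinking $J$ it has no zeros there. Choose $s_0\in J$ at which $\varphi$ has a second order expansion and
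\begin{equation}
\label{eq:43}
\varphi''(s_0)<\frac43\essinf_J\varphi''.
\end{equation}
Replacing $\ell_1$ by $\ell_1+s_0\ell_2$ we make $s_0=0$. By \eqref{eq:sub}, $\ell_1$ has a unique maximizer $v^0$ on $K$, and $\ell_1(v^0)=\varphi(0)\ne0$.

Next replace $\ell_2$ by $\ell_2-b\ell_1$, with $b$ such that the new functional vanishes at $v^0$. Near $0$ the function $\varphi$ becomes $(1-bs)\varphi(s/(1-bs))$, with second derivative $(1-bs)^{-3}\varphi''(s/(1-bs))$. So \eqref{eq:43} remains true on a smaller interval $J\ni0$. Finally, multiplying $\ell_1$ and $\ell_2$ by positive constants and rescaling $J$ accordingly, we arrange that $e:=\ell_1(v^0)\in\{-1,1\}$ and $\essinf_J\varphi''=1$.

In the coordinates $x=e\ell_1$, $y=\ell_2$ we now have $v^0=(1,0)$,
\begin{equation}
\label{eq:normal}
\varphi(s)=\max_{v\in K}(ev_1+sv_2)=e+\frac\kappa2s^2+o(s^2),\quad\text{where }\kappa<\frac43,
\end{equation}
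and $\varphi(s)-s^2/2$ is convex on $J$.

\smallskip\noindent
\textsc{Step 2: moving along the boundary.} Let $s\in J$ and let the maximum in \eqref{eq:normal} be attained at $v$. We claim that for all $\eta\in\R$ close to $0$ there is $v^\eta\in K$ with
\begin{equation}
\label{eq:slide}
v_2^\eta=v_2+\eta,\qquad0\le\varphi(s)-ev^\eta_1-sv^\eta_2\le\eta^2/2.
\end{equation}
For $\eta=0$ the point $v$ itself will do. Let $\eta\ne0$ and $s\pm2\eta\in J$. The concave function $r\mapsto r(v_2+\eta)-\varphi(s+r)+\varphi(s)$ vanishes at $0$, and for $|r|\le2|\eta|$ it is at most $r\eta-r^2/2$. So it is non-positive at $r=\pm2\eta$, and by concavity also for $|r|\ge2|\eta|$. Hence it is at most $\eta^2/2$ on $\R$. For the Fenchel conjugate this means
$$
\varphi^*(v_2+\eta)\le s(v_2+\eta)-\varphi(s)+\eta^2/2.
$$
On the other hand, $\varphi$ is the conjugate of the lower semicontinuous convex function $y\mapsto\min\{-ex:\ (x,y)\in K\}$, where $\min\varnothing=+\infty$. That function therefore equals $\varphi^*$, and \eqref{eq:slide} follows. Note that \eqref{eq:slide} implies
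\begin{equation}
\label{eq:tangent}
v^\eta=v+\eta u+O(\eta^2),\quad\text{where }u:=(-es,1).
\end{equation}

\smallskip\noindent
\textsc{Step 3: the polynomial.} Let
$$
P(x):=x(1-x),\qquad g(x):=\frac{x^3}2-(2+\kappa)\left(\frac{x^4}4-\frac{x^5}{10}\right).
$$
Direct computation shows that
\begin{equation}
\label{eq:g}
g'''=3(P')^2+3\kappa PP'',\qquad g(1)=\frac{4-3\kappa}{20}>0.
\end{equation}
For small $\delta>0$ define
$$
f(x,y):=-ex-\delta P(x)y+\delta^2g(x).
$$
We have $f(0)=0$ and $\nabla f(0)=(-e,0)$, so $F(0)=\{(1,0)\}$, $h_1(0)=-e$ and $h_2(0)=f_{xx}(0)=0$.

On $K$ we have $-ex=-e+|1-x|$, while $|P(x)y|$ and $|g(x)-g(1)|$ are bounded by a constant multiple of $|1-x|$. Hence $\inf f(K)=-e+\delta^2g(1)$ for small $\delta$. By Lemma~\ref{lem:h}, $(T_3)$ is then equivalent to
\begin{equation}
\label{eq:need}
f^{[3]}(\bar x;K)\ge6g(1)\delta^2.
\end{equation}

\smallskip\noindent
\textsc{Step 4: the remainder.} Let $z=(x,y)\in[0,K]$. All estimates in $\delta$ below are uniform in $z$, and $P$, $g$ and their derivatives are evaluated at $x$. We can write $\nabla f(z)=-\lambda(e,s)$ with
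$$
\lambda=1+O(\delta),\qquad s=\delta P+O(\delta^2).
$$
So for small $\delta$ we have $s\in J$, and $F(z)$ is the set of maximizers in \eqref{eq:normal}. Choose $v\in F(z)$ with $f''(z)[v]^2=h_2(z)$. By \eqref{eq:sub} and \eqref{eq:normal},
$$
v_1=1+O(\delta^2),\qquad v_2=\kappa\delta P+o(\delta).
$$
Keeping $z$ and $\delta$ fixed, apply Step 2 with $\eta=t\delta P'$ and let $t\downarrow0$. By \eqref{eq:slide} and \eqref{eq:tangent},
$$
f'(z)v^\eta\le h_1(z)+\lambda\eta^2/2,\qquad
f''(z)[v^\eta]^2=h_2(z)+2\eta f''(z)[v,u]+O(t^2).
$$
Since $\inf f(z+tK)\le f(z+tv^\eta)$, Taylor's expansion gives
$$
f^{[3]}(z;K)\le3\lambda\delta^2(P')^2+6\delta P'f''(z)[v,u]+f'''(z)[v]^3.
$$
Now $f_{xx}=O(\delta)$, $f_{xy}=-\delta P'$, $f_{yy}=0$ and $P'''=0$. Therefore
\begin{align*}
f''(z)[v,u]&=-\delta P'+O(\delta^2),\\
f'''(z)[v]^3&=\delta^2g'''v_1^3-3\delta P''v_1^2v_2=\delta^2(g'''-3\kappa PP'')+o(\delta^2).
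\end{align*}
Adding up and using \eqref{eq:g}, we get
$$
f^{[3]}(z;K)\le\delta^2\big(g'''-3\kappa PP''-3(P')^2\big)+o(\delta^2)=o(\delta^2)
$$
uniformly on $[0,K]$. Thus for small $\delta$ no point of $[0,K]$ satisfies \eqref{eq:need}.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}
\label{sec:three}

For the positive statements fix $a\in X$ and $f\in C^3(X)$, and take $\mu$ and $\bar x$ from Proposition~\ref{prop:alt}. By Lemma~\ref{lem:h} we have to find $z\in[a,A]$ with $f^{[3]}(z;K)\ge\mu$. So we may assume that (ii) holds, and we keep the notation $y_j$, $v_j$, $\bar v$ from there. As $F(\bar x)\ne K$, we have $f'(\bar x)\ne0$.

It is enough to find $z_j\in[a,A]$, $w_j\in K$ and $\eps_j>0$ such that
\begin{equation}
\label{eq:goal}
\begin{gathered}
z_j\to\bar x,\qquad w_j\to\bar v,\qquad\eps_j\to0,\\
f'(y)w_j-h_1(y)\le\eps_j\|y-z_j\|^2\quad\text{for all $y$ near }z_j.
\end{gathered}
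\end{equation}
Indeed, Lemma~\ref{lem:flat} then gives $\liminf_jf^{[3]}(z_j;K)\ge f'''(\bar x)[\bar v]^3>\mu$.

\medskip
(a) If $K$ is a polytope, then $F(y)$ is the convex hull of the vertices it contains. A vertex outside $F(\bar x)$ stays outside $F(y)$ for $y$ near $\bar x$. So $F(y)\subset F(\bar x)$ for such $y$, and (ii) cannot occur.

\medskip
(b) By a theorem of Klee \cite{Kl} the strictly convex bodies form a residual set. So it suffices to consider a strictly convex body $A$ which has the property in Lemma~\ref{lem:baire} of the Appendix. Both properties pass to the translate $K$. In particular, $F(\bar x)=\{\bar v\}$.

Since $[a,A]$ is a convex body, there are closed balls $U_j\subset[a,A]\cap B(\bar x;1/j)$. Lemma~\ref{lem:baire}, applied to $\nabla f$ on $U_j$, provides balls $B(c_j;r_j)\subset U_j$ and points $u_j\in K$ with
\begin{equation}
\label{eq:almost}
0\le f'(y)u_j-h_1(y)<r_j^2/j,\quad\forall y\in B(c_j;r_j).
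\end{equation}
The continuous function
$$
E_j(y):=f'(y)u_j-h_1(y)-\|y-c_j\|^2/j,
$$
where the norm is Euclidean, is non-negative at $c_j$ and negative on the boundary of $B(c_j;r_j)$. So it attains its maximum over this ball at an interior point $z_j$. Pick $w_j\in F(z_j)$. We have $z_j\to\bar x$, and by \eqref{eq:almost} all cluster points of $(u_j)$, like those of $(w_j)$, lie in $F(\bar x)$. Hence both sequences converge to $\bar v$.

Consider the $C^2$ function $\chi_j(y):=f'(y)(u_j-w_j)-\|y-c_j\|^2/j$. The difference $E_j(y)-\chi_j(y)=f'(y)w_j-h_1(y)$ is non-negative and vanishes at $z_j$. Therefore
$$
\chi_j(y)\le E_j(y)\le E_j(z_j)=\chi_j(z_j),\quad\forall y\in B(c_j;r_j).
$$
In particular $\chi_j'(z_j)=0$. If $N$ is a bound for $\|f'''\|$ on $[a,A]$, then on the same ball
$$
f'(y)w_j-h_1(y)\le\chi_j(z_j)-\chi_j(y)\le\big(N\|u_j-w_j\|+1/j\big)\|y-z_j\|^2.
$$
This is \eqref{eq:goal}.

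\medskip
(c) The necessity of \eqref{eq:rho} is Proposition~\ref{prop:counter}. Assume that \eqref{eq:rho} holds. Choose a positively oriented orthonormal basis $\ell_1,\ell_2$ such that $f'(\bar x)$ is a negative multiple of $\ell_1$, and define $\varphi$ by \eqref{eq:phi}. On a small ball around $\bar x$ we have
$$
f'(y)=-\lambda(y)\big(\ell_1+s(y)\ell_2\big),
$$
where $\lambda>0$ and $s$ are Lipschitz and $s(\bar x)=0$. There $h_1(y)=-\lambda(y)\varphi(s(y))$, and $F(y)$ is the set of maximizers in \eqref{eq:phi} for $s=s(y)$. We may assume that all $y_j$ lie in this ball. Since $F(y_j)\ne F(\bar x)$, we have $s(y_j)\ne0$.

By \eqref{eq:rho} and \eqref{eq:chart} there is $s_j$ strictly between $0$ and $s(y_j)$ at which $\varphi$ has a second order expansion with $\varphi''(s_j)<1/j$. On the segment joining $\bar x$ and $y_j$, which lies in $[a,A]$, choose $z_j$ with $s(z_j)=s_j$. Let $w_j\in F(z_j)$.

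By \eqref{eq:sub} and the monotonicity of $\partial\varphi$, the number $\ell_2(w_j)=\varphi'(s_j)$ lies between $\ell_2(\bar v)$ and $\ell_2(v_j)$. Also $\ell_1(w_j)=\varphi(s_j)-s_j\ell_2(w_j)\to\varphi(0)=\ell_1(\bar v)$. Hence $w_j\to\bar v$. Finally, for $y$ near $z_j$,
\begin{align*}
f'(y)w_j-h_1(y)&=\lambda(y)\big[\varphi(s(y))-\varphi(s_j)-\varphi'(s_j)(s(y)-s_j)\big]\\
&\le\frac{\lambda(y)}j\big(s(y)-s(z_j)\big)^2\le\frac Lj\|y-z_j\|^2,
\end{align*}
with $L$ independent of $j$. Again we have \eqref{eq:goal}.

\medskip
(d) Let $\pi:X\to\R^m$ be a bounded linear map and let $g:\R^m\to\R$ be continuous. Then $\inf(g\circ\pi)(x+tK)=\inf g\big(\pi x+t\overline{\pi K}\big)$, and so
\begin{equation}
\label{eq:lift}
(g\circ\pi)^{[k]}(x;K)=g^{[k]}\big(\pi x;\overline{\pi K}\big)
\end{equation}
whenever one of the sides is defined. Moreover, $\pi$ maps $[a,A]$ into $[\pi a,\overline{\pi A}]$. Thus a counterexample $g$ to $(T_n)$ for $\pi a$ and $\overline{\pi A}$ gives the counterexample $g\circ\pi$ for $a$ and $A$.

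Let $X$ be a Hilbert space and $\pi$ an orthogonal projection onto a plane. The closure of $\pi(A_\eps)$ is the sum of $\overline{\pi A}$ and a disc of radius $\eps$. Its radius of curvature is at least $\eps$ almost everywhere, so Proposition~\ref{prop:counter} applies to it.

If $A\subset\R^d$ is a convex body with $C^2$ boundary, then for some $\eps>0$ each boundary point of $A$ belongs to a ball of radius $\eps$ contained in $A$. The set $L:=\{x:\ B(x;\eps)\subset A\}$ is compact and convex, and the convex set $L_\eps\subset A$ contains the boundary of $A$. Hence $A=L_\eps$, and this is the previous case. \qed

\section{Proof of Theorem~\ref{thm:four}}
\label{sec:four}

Singletons are Taylor sets of every order by the classical theorem. A bounded set has at most one centre of symmetry, so it remains to prove the second assertion.

There is $\ell\in X^*$ such that
$$
\overline{\ell(K)}=[\alpha,1],\quad\text{where }-1\le\alpha<1\text{ and }\alpha^n<1.
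$$
Indeed, if $n$ is odd, a suitable multiple of any functional which is not constant on $K$ will do. If $K\ne-K$, then by separation the open set of all $\ell$ with $\sup\ell(K)\ne-\inf\ell(K)$ is non-empty. It is not contained in the proper subspace of functionals constant on $K$, and after normalization we get $|\alpha|<1$. By \eqref{eq:lift} we may therefore assume that $X=\R$, $a=0$ and $A=K=[\alpha,1]$.

Let $q_0$ be a cubic polynomial with $q_0'(x)=-(x-\frac14)(x-\frac12)$. Since $q_0(1)-q_0(\frac14)=-\frac9{128}$, its only minimizer on $[-1,1]$ is the point $1$, and $q_0'(1)<0$. Let $I:=[\frac13,\frac25]$. For small $\mu>0$ the polynomial $q(x):=q_0(x)+\mu x^n/n!$ satisfies
$$
q'(0)<0,\qquad q'>0\text{ on }I,\qquad q>q(1)\text{ on }[-1,1).
$$
As $n\ge4$, we have $q^{(n)}\equiv\mu$.

Take $\omega\in C^\infty(\R)$ which vanishes on $(-\infty,\frac13]$ and whose $n$-th derivative is non-negative, supported in $I$ and not identically zero. Then $\omega\ge0$ and $\omega(1)>0$. Let $f:=q+\eps\omega$, where $\eps>0$ is so small that on $I$
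$$
f'>0\quad\text{and}\quad\alpha^nf^{(n)}\le\mu.
$$
The second requirement can be met because $\alpha^n<1$. Since $f>q(1)$ on $[-1,1]$,
\begin{equation}
\label{eq:above}
\inf f(A)>q(1).
\end{equation}

We claim that for each $x\in\R$ there is $v(x)\in K$ such that
$$
\inf f(x+tK)=f(x+tv(x))\quad\text{for all small }t>0.
$$
For $x\in I$ we take $v(x)=\alpha$. Near a point $x\notin I$ the function $f$ is a polynomial, so it is monotone on each side of $x$. For small $t$ the infimum is then one of the values $f(x+tv)$ with $v\in\{\alpha,0,1\}\cap K$. These are polynomials in $t$, so one of them is the least for all small $t>0$. The claim is proved.

It follows that $f^{[k]}(x;K)=f^{(k)}(x)v(x)^k$ for all $k\ge1$. Hence $f^{[n]}(x;K)=\alpha^nf^{(n)}(x)\le\mu$ on $I$, and $f^{[n]}(x;K)=\mu v(x)^n\le\mu$ outside $I$. Near the origin $f=q$, and $v(0)=1$ because $q'(0)<0$. So for every $\bar x$ the right hand side of $(T_n)$ is at most
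$$
\sum_{k=0}^{n-1}\frac{q^{(k)}(0)}{k!}+\frac\mu{n!}=q(1).
$$
By \eqref{eq:above}, $(T_n)$ fails. \qed

\begin{rem*}
The symmetric case with even $n$ has to be excluded from the second assertion. Let $X=\R$, $a=0$, $A=[-1,1]$, let $n$ be even and $f\in C^n(\R)$. Consider the first non-zero derivative of $f$ at $x$ of order between $1$ and $n$, if there is one. It shows that, unless $x$ is a strict local minimum, $\inf f(x+tK)=f(x+tv)+o(t^n)$ for some $v=\pm1$, and then $f^{[n]}(x;K)=f^{(n)}(x)$. The strict local minima form a countable set. If $0$ is one of them, $(T_n)$ holds with $\bar x=0$. Otherwise it follows from Taylor's formula with integral remainder.
\end{rem*}

\section{Appendix}
\label{sec:appendix}

It remains to establish the property of most convex bodies used in Section~\ref{sec:three}. It is in the spirit of Zamfirescu's theorem \cite{Za} that the curvature of most convex surfaces vanishes almost everywhere. A statement about almost all normal directions would not be enough for us, since the directions of $\nabla f$ may fill only a null set.

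\begin{lem}
\label{lem:baire}
The convex bodies $A\subset\R^d$ with the following property form a residual set. For each closed ball $U\subset\R^d$, each Lipschitz map $p:U\to\R^d$ and each $\eta>0$ there are a ball $B(c;r)\subset U$ and a point $u\in A$ such that
\begin{equation}
\label{eq:baire}
\langle p(y),u\rangle-\min_{v\in A}\langle p(y),v\rangle<\eta r^2,\quad\forall y\in B(c;r).
\end{equation}
\end{lem}

\begin{proof}
Let $B:=B(0;1)$ and let $\mathcal P$ be the set of all $1$-Lipschitz maps from $B$ to $B$. By the Arzel\`a-Ascoli theorem $\mathcal P$ is compact in the uniform metric. Denote by $\mathcal O_m$ the set of convex bodies for which the conclusion holds with $U=B$, $\eta=1/m$ and every $p\in\mathcal P$.

Let $A_0$ be a polytope with interior points and let $p_0\in\mathcal P$. For each vertex of $A_0$ consider the set of those $y\in B$ for which this vertex minimizes $\langle p_0(y),\cdot\rangle$ on $A_0$. These finitely many closed sets cover $B$. So one of them, corresponding to a vertex $u_0$, contains a ball $B(c;r)$. On this ball the left hand side of \eqref{eq:baire}, written for $A_0$, $p_0$ and $u_0$, is zero.

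If $(A,p)$ is close enough to $(A_0,p_0)$ and $u$ is the point of $A$ nearest to $u_0$, then this left hand side is still less than $r^2/m$ on $B(c;r)$. By the compactness of $\mathcal P$, one neighbourhood of $A_0$ serves for all $p\in\mathcal P$. That is, $A_0$ is an interior point of $\mathcal O_m$.

Polytopes are dense, so $\bigcap_m\mathcal O_m$ is residual. Any pair $U$, $p$ is reduced to $U=B$ and $p\in\mathcal P$ by a translation and a dilation of the variable, followed by multiplication of $p$ by a positive constant. This changes $\eta$ in \eqref{eq:baire} only by a fixed factor. Hence each body in $\bigcap_m\mathcal O_m$ has the required property.
\end{proof}

\end{document}
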